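# A global algorithm for the sum of linear ratios problem with exponent governed by coupling width

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Wang and Zhao bound the number of iterations needed to minimize a sum of $p$ linear ratios over a polytope by a quantity of order $\varepsilon^{-p}$. We replace $p$ in the exponent by a structural parameter $w\le\lceil p/3\rceil$, the coupling width. It stays bounded for block-angular and multistage models with few linking constraints, however many ratios they have. Let $\Delta$ be the sum of the ranges of the ratios, let $\kappa$ be the largest quotient of two values of one denominator, and put $N=2+p\kappa^2\Delta/\varepsilon$. For fixed $w$ and rational data, an exactly feasible $\varepsilon$-optimal point is found in time $N^{3(w+1)/2}$ times a polynomial in the input length. Under the strong exponential time hypothesis, this exponent is within $2$ of the best possible. The dependence on $\kappa$ cannot be removed unless P = NP.

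**Keywords:** sum of linear ratios; global optimization; image space; branch-width; computational complexity

**Mathematics Subject Classification:** 90C26, 90C32

## 1. Introduction

We study the problem

$$(\mathrm{FP}):\quad \min\ G(x)=\sum_{i=1}^p r_i(x),\quad r_i=\frac{f_i}{g_i},\qquad \text{s.t. } x\in D=\{x\in\mathbb R^n: Ax\le b,\ x\ge0\}.$$

Here $p\ge2$, the data are rational, $D$ is nonempty and bounded, $f_i,g_i$ are affine, and $g_i$ has no zero on $D$. After changing signs, $g_i>0$ on $D$. Put

$$\alpha_i=\min_D r_i,\qquad \Delta_i=\max_D r_i-\alpha_i,\qquad \Delta=\sum_i\Delta_i,\qquad \kappa=\max_i\frac{\max_D g_i}{\min_D g_i}.$$

These numbers are obtained by linear programming. Constant ratios can be deleted, so we assume $\Delta_i>0$. A point $x\in D$ is *$\varepsilon$-optimal* if $G(x)\le\min_DG+\varepsilon$. We write $\mathcal L$ for the binary length of the data and $\varepsilon$.

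The problem is NP-hard already for $p=2$ [2], and its global algorithms usually partition a space of dimension about $p$ [1, 3]. Li, Wang and Zhao [1, Theorem 5] give the bound

$$2^{\sum_i\lceil\log_2(p\Delta_i/\varepsilon)\rceil}-1$$

on the number of iterations. A Charnes–Cooper transformation removes one dimension; see, for example, [4]. Approximation schemes are known for a fixed number of ratios or a fixed rank of the objective [5, 6]. For quadratic objectives, Vavasis [7] showed that a concave direction costs only a factor $\varepsilon^{-1/2}$. None of these exponents reflects how weakly the ratios may be coupled through $D$.

Weak coupling has been used in other settings. The closest work is that of Bienstock and Muñoz [8]. They approximate polynomial programs of treewidth $\omega$ with exponent $\omega+1$, but satisfy the constraints only approximately, and a large dense block makes $\omega$ large. Sparse semidefinite hierarchies for sums of rational functions appear in [9]. The nonconvex multistage method of [10] depends on Lipschitz or penalty constants. Cunningham and Geelen [11] use the branch-width of a constraint matrix in integer programming.

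Our main result, Theorem 5, solves (FP) in time

$$C(w)\,N^{3(w+1)/2}(\log N)^{O(w)}\mathcal L^{O(1)},\qquad N=2+p\kappa^2\Delta/\varepsilon,$$

after a preprocessing step of cost $p^{O(w)}\mathcal L^{O(1)}$. The coupling width $w$ is defined for every instance and is invariant under affine changes of variables. The result has three features.

First, for fixed $w$ the time is polynomial in $\mathcal L$, $\kappa$ and $\Delta/\varepsilon$, with $p$ unrestricted. The model may contain dense blocks of any size. Second, the output satisfies the constraints exactly, and no Hoffman or penalty constant enters the bound. Third, direct dynamic programming would give the exponent $3(w+1)$. A new search technique halves it, and the resulting coefficient $3/2$ of $w$ is optimal under the strong exponential time hypothesis (SETH).

Since $w\le\lceil p/3\rceil$, our exponent never exceeds $(p+5)/2$, which is below $p-1$ for $p\ge8$. An exponent near $p/2$ is what Vavasis's technique would suggest; the contribution here is the passage from $p$ to $w$. The bound of [1] does not involve $\kappa$ and can be smaller when $p$ is small or $\kappa$ is very large.

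Section 2 defines the width and the relaxation. Section 3 presents and analyses the algorithm. Section 4 gives lower bounds, Section 5 treats investment models, and Section 6 concludes.

## 2. Equivalent problem and its relaxation

Define the affine functions

$$v_i=\frac{g_i}{\min_Dg_i},\qquad u_i=v_i\Big(1+\frac{r_i-\alpha_i}{\Delta_i}\Big).$$

On $D$ we have $1\le v_i\le\kappa$ and $v_i\le u_i\le2v_i$. The function $\varphi(u,v)=u/v+u^2/4$ is convex on $[1,\infty)^2$, since $\varphi_{uu}=1/2$ and its Hessian determinant is $(uv-1)/v^4$. Moreover, $0\le\varphi(u_i,v_i)\le3\kappa^2$ on $D$, and

$$r_i=\alpha_i-\Delta_i+\Delta_i\big(\varphi(u_i,v_i)-u_i^2/4\big).\tag{1}$$

Hence, for every $a\in\mathbb R^p$, the function

$$G_a=G+\tfrac14\sum_i\Delta_i(u_i-a_i)^2$$

is a convex majorant of $G$ on $D$. Minimizing $G_a$ jointly in $(x,a)$ is equivalent to (FP), so it suffices to find a good vector $a$.

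We list the parts of the model as *items* and attach a space of linear forms to each.

- The *terminal* $i\in\{1,\dots,p\}$ carries the span of $\nabla u_i$.
- Each constraint, including each $x_j\ge0$, is a *convex item* carrying the span of its normal.
- Each term $\varphi(u_i,v_i)$ is a *convex item* carrying the span of $\nabla u_i$ and $\nabla v_i$.

Let $\mathcal C$ be the set of convex items and $E$ the set of all items. For $X\subseteq E$, let $V(X)$ be the sum of the attached spaces. For a set $I$ of terminals, put

$$\lambda(X)=\dim\big(V(X)\cap V(E\setminus X)\big),\qquad \rho(I)=\min_{S\subseteq\mathcal C}\lambda(I\cup S).$$

Thus $\rho(I)$ counts the linear quantities that must be shared when the model is cut in two with the terminals $I$ on one side.

The identity $\lambda(X)=\dim V(X)+\dim V(E\setminus X)-n$ shows that $\lambda$ is symmetric and submodular. So is its partial minimum $\rho$, which can be evaluated in polynomial time by submodular minimization [12].

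**Definition 1.** Let $T$ be a rooted binary tree whose leaves are the terminals, and let $I_t$ be the set of leaves below the node $t$. The *width* of $T$ is $\max\{1,\max_t\rho(I_t)\}$. The *coupling width* of (FP) is the least width of such a tree.

Apart from the lower limit $1$, this is the branch-width of $\rho$. We have $\rho(I)\le\min\{|I|,p-|I|\}$. Splitting the terminals into three nearly equal groups therefore gives a tree of width at most $\lceil p/3\rceil$.

Fix a tree $T$ of width $w$. For each internal node $t$ other than the root, let $S_t$ be the smallest minimizer in the definition of $\rho(I_t)$. Put $S_t=\emptyset$ at the leaves, $S_t=\mathcal C$ at the root, and $X_t=I_t\cup S_t$. Then $\lambda(X_t)\le w$ for all $t$.

**Lemma 1.** The set $X_t$ is contained in that of the parent of $t$, and the sets of two siblings are disjoint.

**Proof.** Only internal nodes $s,t$ other than the root need an argument, and we use standard uncrossing. If $I_s\subseteq I_t$, then

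$$\lambda(X_s\cap X_t)+\lambda(X_s\cup X_t)\le\rho(I_s)+\rho(I_t).$$

Hence $S_s\cap S_t$ is a minimizer for $I_s$, and $S_s\subseteq S_t$. If $I_s\cap I_t=\emptyset$, symmetry and submodularity give

$$\lambda(X_s\setminus X_t)+\lambda(X_t\setminus X_s)\le\rho(I_s)+\rho(I_t).$$

Hence $S_s\setminus S_t$ is a minimizer for $I_s$, and $S_s\cap S_t=\emptyset$. ⋄

Assign each item to the lowest node $t$ for which $X_t$ contains it. For a leaf $i$ and an internal node $t$, define

$$\psi_i=\frac{\Delta_i(\kappa^2-u_i^2/4)}{5\kappa^2\Delta},\qquad \psi_t=\frac{1}{5\kappa^2\Delta}\sum_{\varphi(u_i,v_i)\text{ assigned to }t}\Delta_i\,\varphi(u_i,v_i).$$

These functions are nonnegative on $D$, their sum is at most $1$, and $\psi_t$ is convex at internal nodes. By (1), there is a constant $G^0$ with

$$G=G^0+5\kappa^2\Delta\sum_t\psi_t.\tag{2}$$

Let $U_t=V(X_t)\cap V(E\setminus X_t)$. Evaluating the forms in $U_t$ maps $D$ onto a polytope of some dimension $w_t\le w$. We choose affine coordinates $y_t$ on this polytope such that

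$$\{0,e_1,\dots,e_{w_t}\}\subseteq y_t(D)\subseteq[-2,2]^{w_t}.\tag{3}$$

They are found in polynomial time by the barycentric spanner method [13]. Start with vertices of $D$ whose images form an affine basis. Whenever linear programming finds a vertex with a coordinate of modulus above $2$, exchange it for the corresponding basis point. Each exchange doubles the volume of the basis simplex, so polynomially many exchanges suffice.

Two points of $D$ with the same $y_t$ agree on $U_t$. At a leaf, $U_i$ is spanned by $\nabla u_i$.

Our relaxation gives each node its own point of $D$ and asks only for approximate agreement between a node $t$ and its parent $\pi(t)$.

**Theorem 1.** Let $\eta>0$, and let $x_t\in D$ be given for every node. Suppose that $\|y_t(x_t)-y_t(x_{\pi(t)})\|_1\le\eta$ for all $t$ other than the root. With $a_i=u_i(x_i)$,

$$\min_DG_a\le G^0+5\kappa^2\Delta\sum_t\psi_t(x_t)+12p\eta\kappa^2\Delta.$$

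**Proof.** By (3), every vector of $\ell_1$-norm at most $1$ is a difference of two points of $y_t(D)$. Hence there are $x_t',x_t''\in D$ with

$$y_t(x_t)+\eta y_t(x'_t)=y_t(x_{\pi(t)})+\eta y_t(x''_t).$$

Write $s\preceq t$ if $s$ lies in the subtree rooted at $t$. Put $\gamma=(2p-2)\eta$ and

$$\hat x_s=\frac1{1+\gamma}\Big(x_s+\eta\sum_{t:\,s\preceq t}x'_t+\eta\sum_{t:\,s\not\preceq t}x''_t\Big)\in D,$$

where $t$ ranges over the nodes other than the root. The sums for $s=t$ and $s=\pi(t)$ differ only in the term indexed by $t$. Therefore $\hat x_t$ and $\hat x_{\pi(t)}$ agree exactly on $U_t$.

We now glue these points together. If two points of $\mathbb R^n$ agree on $U_t$, then some point agrees with the first on $V(X_t)$ and with the second on $V(E\setminus X_t)$. Indeed, linear functionals on two subspaces have a common extension when they agree on the intersection.

We claim that for each $t$ there is a point $z_t$ that agrees with $\hat x_t$ on $V(E\setminus X_t)$, and with $\hat x_s$ on the forms of the items assigned to $s$, for every $s\preceq t$. At a leaf, take $z_t=\hat x_t$. Suppose that $t$ has children $t_1,t_2$. Glue $z_{t_1}$ to $\hat x_t$ across $U_{t_1}$. The resulting point still agrees with $\hat x_t$ on $U_{t_2}\subseteq V(E\setminus X_{t_1})$, so we may glue $z_{t_2}$ to it across $U_{t_2}$. By Lemma 1, this gives the required $z_t$.

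Let $x$ be the point obtained at the root. Each constraint has the same value at $x$ as at some $\hat x_s$, so $x\in D$. Also, $\psi_s(x)=\psi_s(\hat x_s)$ for all $s$.

At the internal nodes, convexity bounds the total increase over $\sum_s\psi_s(x_s)$ by $3\gamma/5$. At the leaves,

$$|u_i(x)-a_i|\le\frac{2\kappa\gamma}{1+\gamma}.$$

This bounds their total increase by $2\gamma/5$ and gives $G_a(x)-G(x)\le\gamma\kappa^2\Delta$. The assertion follows from (2) and $\gamma\le2p\eta$. ⋄

## 3. Algorithm and its computational complexity

### 3.1. Image space search technique

At each internal node, we must find compatible entries of three tables, where compatibility means membership in a convex set. Trying all triples costs $R^k$ on a grid of side $R$ and total dimension $k$. We reduce this to about $R^{k/2}$ plus the size of the tables.

The construction draws on cap coverings of convex bodies [14], centered sections [15], and wave packet decompositions [16].

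In this subsection, $R\ge2$ is an integer and $K\subseteq[-R,R]^k$ is a nonempty compact convex set with a weak linear optimization oracle. Put $K^{[j]}=K+[-j,j]^k$, let $\mathbb B$ be the Euclidean unit ball, and let $h$ be a power of two with $\sqrt R\le h<2\sqrt R$. Constants $C$, $\Gamma$ and those in $O(\cdot)$ depend only on $k$, except that exponents written $O(k)$ have absolute constants. An *operation* is a computation polynomial in $\log R$ and in the cost of an oracle call.

We use two results of [12] on convex bodies with known inner and outer radii. Weak optimization, weak separation and weak convex minimization are possible in oracle-polynomial time once either of the first two is. One can also compute an ellipsoid inside the body whose dilation by a factor depending only on $k$ contains it.

**Theorem 2.** For an integer $1\le L\le C\log R$, one can compute in $O(L^kh^k)$ operations a list of $O(L^kh^k)$ pairs $(c,M)$, with $c\in\mathbb Q^k$ and $M$ an invertible rational matrix, such that

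- (a) the ellipsoids $c+M\mathbb B$ cover $K^{[1]}$;
- (b) $c+LM\mathbb B\subseteq K^{[4]}$ and $\|M\|\le h/L$ for every pair;
- (c) $\sum|\det M|^{-1}\le CL^{2k}$.

**Proof.** Put $\tau=2(k+1)$. For $\xi\in\mathbb R^k$, let $q_\xi(y)=\xi^Ty-|y|^2/h^2$, and let $y_\xi$ maximize $q_\xi$ on $K^{[3]}$. Define

$$\delta_\xi(y)=q_\xi(y_\xi)-q_\xi(y),\qquad P_\xi(s)=\{y\in K^{[3]}:\delta_\xi(y)\le s\}.$$

Convexity of $\delta_\xi$ gives

$$P_\xi(s')\subseteq y_\xi+(s'/s)\big(P_\xi(s)-y_\xi\big)\qquad(s'\ge s>0).\tag{4}$$

Strong convexity gives $P_\xi(\tau)\subseteq y_\xi+h\sqrt\tau\,\mathbb B$. If $|\xi|\le C$, then $q_\xi$ is $O(1)$-Lipschitz on $K^{[3]}$, which is a union of cubes of side $6$. So $P_\xi(\tau/2)$ contains a ball of radius $1/C$. The norm

$$\|\zeta\|_\xi=\tau^{-1}\max\{\zeta^T(y-y'):y,y'\in P_\xi(\tau)\}$$

therefore satisfies $|\zeta|/C\le\|\zeta\|_\xi\le2h|\zeta|$ for such $\xi$.

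*Stability.* We show that $\|\xi'-\xi\|_\xi\le1/4$ implies

$$P_{\xi'}(3\tau/4)\subseteq P_\xi(\tau)\subseteq P_{\xi'}(3\tau/2).\tag{5}$$

Let $\ell(y)=(\xi'-\xi)^T(y-y_\xi)$. By (4), $|\ell|\le\max\{\tau,\delta_\xi\}/4$ on $K^{[3]}$. Hence $\delta_{\xi'}=\delta_\xi-\ell+\mu$, where $\mu=\max(\ell-\delta_\xi)\in[0,\tau/4]$. Thus $\delta_\xi\le\tau$ implies $\delta_{\xi'}\le3\tau/2$, and $\delta_\xi>\tau$ implies $\delta_{\xi'}>3\tau/4$. This proves (5). Together with (4), it gives

$$\tfrac34\|\cdot\|_{\xi'}\le\|\cdot\|_\xi\le\tfrac32\|\cdot\|_{\xi'}.\tag{6}$$

*Centering.* Fix $z\in K^{[1]}$. The function

$$\xi\mapsto\int_{K^{[3]}}\big(1+q_\xi(y)-q_\xi(z)\big)_+\,dy$$

is coercive, because $z$ is an interior point. It is differentiable, with gradient $\int_S(y-z)\,dy$, where $S=\{y\in K^{[3]}:q_\xi(y)\ge q_\xi(z)-1\}$. At a minimizer $\xi=\xi(z)$, the point $z$ is therefore the centroid of the convex body $S$.

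Minkowski's centroid inequality states that $z-S\subseteq k(S-z)$. Hence the symmetric body $W=(S-z)\cap(z-S)$ satisfies $S-z\subseteq kW$.

Both $y_\xi$ and $z-(y_\xi-z)/k$ lie in $S$. Concavity of $q_\xi$ on the segment between them gives $\delta_\xi(z)\le k$, so $S\subseteq P_\xi(\tau/2)$. Concavity along rays from $z$ gives $P_\xi(3\tau/2)\subseteq z+(3\tau/2)(S-z)$. Thus

$$z+W\subseteq P_{\xi(z)}(\tau/2),\qquad P_{\xi(z)}(3\tau/2)\subseteq z+2\tau kW.\tag{7}$$

Finally, $q_\xi(z\pm e_j)\le q_\xi(z)+k$ for every $j$, which gives $\|\xi(z)\|_\infty\le k+4$.

*Selection.* Let $\Xi$ be a grid of $O(h^k)$ points in $[-k-4,k+4]^k$ that comes within distance $1/(16h)$ of every point of this cube. Scan $\Xi$. Whenever an unmarked point $\xi$ is reached, select it and compute rational $c_\xi,M_\xi$ with

$$c_\xi+M_\xi\mathbb B\subseteq P_\xi(\tau)\subseteq c_\xi+\Gamma M_\xi\mathbb B.$$

An approximation of $q_\xi(y_\xi)$ suffices for this: it defines a body between $P_\xi(\tau/2)$ and $P_\xi(\tau)$, and (4) applies. Then mark all $\xi'\in\Xi$ with $|M_\xi^T(\xi'-\xi)|\le\tau/(16\Gamma)$.

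A point marked by $\xi$ satisfies $\|\xi'-\xi\|_\xi\le1/8$. A point not marked by $\xi$ satisfies $\|\xi'-\xi\|_\xi>1/(8\Gamma)$.

The balls $\{\zeta:\|\zeta-\xi\|_\xi\le1/(32\Gamma)\}$ of the selected points are pairwise disjoint. Indeed, suppose that those of $\xi$ and of a later $\xi'$ meet. Applying (6) twice through a common point gives $\|\cdot\|_\xi\le2\|\cdot\|_{\xi'}$. Then $\|\xi'-\xi\|_\xi\le3/(32\Gamma)$, a contradiction.

Each of these balls has volume at least $1/(C|\det M_\xi|)$, and all lie in $C\mathbb B$. Therefore

$$\sum_{\xi\text{ selected}}|\det M_\xi|^{-1}\le C.\tag{8}$$

Each marking ellipsoid contains a ball of radius $1/(Ch)$. Its grid points can thus be listed in $O(h^k/|\det M_\xi|)$ operations, by a search through the adjacent grid cubes that meet it. By (8), the whole scan takes $O(h^k)$ operations.

*Subdivision.* For a selected $\xi$, put $M=M_\xi/(4\tau k^2L)$. Consider the $O(L^k)$ points $c$ of $c_\xi+k^{-1}M\mathbb Z^k$ that lie in $c_\xi+(\Gamma+1)M_\xi\mathbb B$. Apply to the vertices of $c+LM[-1,1]^k$ a weak membership test that accepts all points of $K^{[3]}$ and only points of $K^{[4]}$. List $(c,M)$ if all vertices are accepted.

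Property (b) follows from the test and from $\|M_\xi\|\le h\sqrt\tau$. Property (c) follows from (8).

For (a), let $z\in K^{[1]}$. The grid point nearest to $\xi(z)$ is marked by some selected $\xi$, so $\|\xi(z)-\xi\|_\xi\le1/4$. By (5) and (7),

$$z+W\subseteq P_\xi(\tau)\subseteq z+2\tau kW.$$

Consequently $M_\xi\mathbb B\subseteq2\tau kW$, and $z\in c+M\mathbb B$ for one of the points $c$ considered. For this point,

$$c+LM[-1,1]^k\subseteq z+2kLM\mathbb B\subseteq z+W\subseteq K^{[3]},$$

so $(c,M)$ is listed. ⋄

**Theorem 3.** Let $k=k_0+k_1+k_2$ with $k_j\ge1$, and put $Z_j=\mathbb Z^{k_j}\cap[-R-4,R+4]^{k_j}$. Given $Y_1\subseteq Z_1$ and $Y_2\subseteq Z_2$, one can compute in

$$C\big(R^{k/2}+R^{\max_jk_j}\big)(\log R)^{O(k)}$$

operations a set $Y_0\subseteq Z_0$ with the following properties.

- (i) If $(z_0,z_1,z_2)\in K^{[1]}\cap(Z_0\times Y_1\times Y_2)$, then $z_0\in Y_0$.
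- (ii) For any given $z_0\in Y_0$, one can find $z_1\in Y_1$ and $z_2\in Y_2$ with $(z_0,z_1,z_2)\in K^{[4]}$, within the same bound.

**Proof.** Put $\delta=10^{-3}(2R+9)^{-k}$ and $H=4h$, and write $\mathbf e(s)=e^{2\pi\mathrm is}$. Apply Theorem 2 with $L=\lceil C\log R\rceil$. For each listed pair, define

$$F_{c,M}(z)=\frac{|\det M|}{H^k}\sum_{\zeta\in\mathbb Z^k,\ |M^T\zeta|\le LH}e^{-\pi|M^T\zeta|^2/H^2}\,\mathbf e\Big(\frac{\zeta^T(z-c)}H\Big).$$

By Poisson summation, the untruncated series equals $\sum_{\nu\in\mathbb Z^k}e^{-\pi|M^{-1}(z-c+H\nu)|^2}$. We estimate two errors.

The lattice $H^{-1}M^T\mathbb Z^k$ has a fundamental cell of diameter at most $\sqrt k$. Comparison with a Gaussian integral bounds the truncation error by $Ce^{-L^2}$. Next, if $\|z-c\|_\infty\le2h$ and $\nu\ne0$, then (b) gives $|M^{-1}(z-c+H\nu)|\ge2L\|\nu\|_\infty$. Hence

$$\big|F_{c,M}(z)-e^{-\pi|M^{-1}(z-c)|^2}\big|\le Ce^{-L^2}\qquad(\|z-c\|_\infty\le2h).\tag{9}$$

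Partition $\mathbb R^k$ into grid cubes $Q=Q_0\times Q_1\times Q_2$ of side $h$. Call $Q$ *near* $c$ if it meets $c+[-h,h]^k$. At most $3^k$ cubes are near $c$, and (9) holds on them. Set

$$\Phi(z)=\sum_{(c,M)}\ \sum_{Q\text{ near }c}\mathbf 1_Q(z)F_{c,M}(z).$$

If the constant in $L$ is large enough, then (9), (a) and (b) give

$$\Phi\ge-\delta\ \text{ everywhere},\qquad \Phi\ge e^{-\pi}-\delta\ \text{ on }K^{[1]},\qquad \Phi\le2\delta\ \text{ outside }K^{[4]}.\tag{10}$$

We compute $\sigma(z_0)=\sum_{z_1\in Y_1,\,z_2\in Y_2}\Phi(z_0,z_1,z_2)$ for all $z_0\in Z_0$ in three passes.

1. For $j=1,2$ and every $Q_j$ meeting $Z_j$, a fast Fourier transform gives $\hat Y_{j,Q_j}(\zeta_j)=\sum_{z_j\in Y_j\cap Q_j}\mathbf e(\zeta_j^Tz_j/H)$ for all $\zeta_j$ modulo $H$. This takes $O(R^{k_j}\log R)$ operations in total.
2. For each pair $(c,M)$, each $Q$ near $c$ and each frequency $\zeta=(\zeta_0,\zeta_1,\zeta_2)$ of $F_{c,M}$, multiply the coefficient of $\mathbf e(\zeta^Tz/H)$ by $\hat Y_{1,Q_1}(\zeta_1)\hat Y_{2,Q_2}(\zeta_2)$. Add the product to an array entry indexed by $(Q_0,\ \zeta_0\bmod H)$. Each $F_{c,M}$ has $O((LH)^k/|\det M|)$ frequencies, listed as in the marking step. By (c), this takes $O(L^{3k}h^k)$ operations.
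3. One inverse transform for each $Q_0$ gives $\sigma$, in $O(R^{k_0}\log R)$ operations in total.

All intermediate sums are bounded by $CR^{O(k)}$, so $O(\log R)$ bits give an absolute error of at most $\delta$. Let $Y_0$ consist of the points whose computed value is at least $0.03$.

Note that $|Y_1||Y_2|\delta\le10^{-3}$. In case (i), (10) gives $\sigma(z_0)\ge e^{-\pi}-10^{-3}>0.04$, so $z_0\in Y_0$.

In case (ii), $\sigma(z_0)\ge0.02\ge20\delta|Y_1||Y_2|$. Run the three passes with the roles of the coordinates permuted, and choose $z_1\in Y_1$ with the largest computed value of $\sum_{z_2\in Y_2}\Phi(z_0,z_1,z_2)$. The true value is at least $18\delta|Y_2|$. One more run gives $z_2\in Y_2$ with $\Phi(z_0,z_1,z_2)\ge16\delta$. By (10), this triple lies in $K^{[4]}$. ⋄

### 3.2. Image space decomposition algorithm (Algorithm ISDA)

Put $J=\lceil400wN\rceil$ and $R=2J$. For an internal node $t$ with children $t_1,t_2$, let $K_t$ be the set of all vectors

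$$\big(Jy_t(x),s_0;\ Jy_{t_1}(x),s_1;\ Jy_{t_2}(x),s_2\big)$$

with $x\in D$, $0\le s_0,s_1,s_2\le2J$ and $s_0\ge s_1+s_2+J\psi_t(x)$. It is a compact convex subset of $[-R,R]^k$, where $k\le3(w+1)$.

The algorithm builds a table $Y_t\subseteq\mathbb Z^{w_t+1}$ at each node. An entry records the scaled shared coordinates and the scaled cost of the subtree.

**Step 0.** Given a tree of width $w$, compute the sets $X_t$, the functions $\psi_t$ and the coordinates $y_t$.

**Step 1.** For each leaf $i$, take $8J+1$ equally spaced values of $u_i$, from its minimum to its maximum on $D$. Each value determines a sample $(Jy_i,J\psi_i)$. Let $Y_i$ consist of the integer points within $\ell_\infty$-distance $2$ of a sample.

**Step 2.** Moving toward the root, compute each $Y_t$ from $Y_{t_1}$, $Y_{t_2}$ and $K_t$ by Theorem 3.

**Step 3.** Choose the smallest entry of the root table, which is one-dimensional. Use Theorem 3(ii) to choose an entry at every other node, from the root downward. At each leaf $i$, let $a_i$ be the value of $u_i$ at a sample within distance $2$ of the chosen entry.

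**Step 4.** Return a rational point $\bar x\in D$ that minimizes the convex function $G_a$ to within $\varepsilon/2$.

### 3.3. Global optimality analysis

**Theorem 4.** Algorithm ISDA returns an $\varepsilon$-optimal solution of (FP).

**Proof.** Let $x^*$ be optimal. We claim that $Y_t$ contains the componentwise floor of

$$\Big(Jy_t(x^*),\ J\sum_{s\preceq t}\psi_s(x^*)\Big).$$

At a leaf this holds because consecutive samples differ by at most $1/2$ in each coordinate. At an internal node, the three unrounded vectors form a point of $K_t$, so the claim follows by induction from Theorem 3(i). The root table is therefore nonempty, and its smallest entry is at most $J\sum_t\psi_t(x^*)$.

Let $(z_t,s_t)$ be the entries chosen in Step 3. For each internal node $t$, Theorem 3(ii) implies that some $x_t\in D$ satisfies

$$\|Jy_j(x_t)-z_j\|_\infty\le4\quad(j=t,t_1,t_2),\qquad s_t\ge s_{t_1}+s_{t_2}+J\psi_t(x_t)-12.$$

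For each leaf, choose $x_i\in D$ with $u_i(x_i)=a_i$. Then $\|Jy_i(x_i)-z_i\|_\infty\le2$ and $s_i\ge J\psi_i(x_i)-2$. Summing over the tree gives

$$\sum_t\psi_t(x_t)\le\sum_t\psi_t(x^*)+14p/J.$$

The hypothesis of Theorem 1 holds with $\eta=8w/J$. By that theorem and (2),

$$\min_DG_a\le G(x^*)+\frac{(70+96w)\,p\kappa^2\Delta}{J}\le G(x^*)+\frac\varepsilon2.$$

Hence $G(\bar x)\le G_a(\bar x)\le G(x^*)+\varepsilon$. ⋄

### 3.4. Computational complexity of the algorithm

**Theorem 5.** Let $N=2+p\kappa^2\Delta/\varepsilon$. Given a tree of width $w$, Algorithm ISDA deterministically finds an exactly feasible $\varepsilon$-optimal solution of (FP) in time

$$C(w)\,N^{3(w+1)/2}(\log N)^{O(w)}\mathcal L^{O(1)}.$$

Here $C(w)$ depends only on $w$, and the constants in the exponents are absolute. If $w$ is the coupling width, a tree of width $w$ can be found in additional time $p^{O(w)}\mathcal L^{O(1)}$. In particular, for fixed coupling width, (FP) is solvable in time polynomial in $\mathcal L$, $\kappa$ and $\Delta/\varepsilon$, for any number of ratios.

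**Proof.** Correctness is Theorem 4. Step 0 takes polynomial time, and Step 1 takes time $J\mathcal L^{O(1)}$.

Linear optimization over $K_t$ is a convex program over $D$. So is Step 4. Both are solved to the required accuracy in polynomial time by the ellipsoid method in the affine hull of $D$, which returns a rational point of $D$ [12].

Steps 2 and 3 apply Theorem 3 $O(p)$ times, with $R=O(wN)$, $k\le3(w+1)$ and $k_j\le w+1$. Since $p\le\mathcal L$, this gives the stated time.

Oum and Seymour [17] find a branch-decomposition of width at most $w$, if one exists, for any integer-valued symmetric submodular function on $p$ elements that vanishes on $\emptyset$. Their algorithm uses $p^{O(w)}$ evaluations and steps. Apply it to $\rho$ for $w=1,2,\dots$, and root the first tree found by subdividing an edge. ⋄

**Remark 1.** The three-group tree of Section 2 requires no search. It gives an exponent of at most $3(\lceil p/3\rceil+1)/2\le(p+5)/2$ on every instance.

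## 4. Lower bounds

SETH [18] asserts that there is no $\delta>0$ such that, for every $k$, satisfiability of $k$-CNF formulas in $\nu$ variables is decidable in time $O(2^{(1-\delta)\nu})$. The next proof uses the folding construction of a parabola, familiar from [19, 20].

**Theorem 6.** Assume SETH, and fix $w\ge1$ and $0<\delta<1$. No deterministic algorithm finds $\varepsilon$-optimal solutions in time $(1/\varepsilon)^{(3w-1)/2-\delta}\mathcal L^{O(1)}$ on all instances with coupling width at most $w$, $p\le3w$, $\kappa\le2$ and $\Delta\le6w$.

**Proof.** Put $p=3w$. Given a $k$-CNF formula with nonempty clauses, pad its $\nu$ variables and divide them into $p-1$ groups of size $\ell=\lceil\nu/(p-1)\rceil$.

In each group, introduce variables $x_j^+,x_j^-\ge0$ for the two literals of the $j$th Boolean variable. Put $s_0=0$ and $s_j=x_j^+-x_j^-$, and impose

$$x_j^++x_j^-=2^{j-1}+s_{j-1}\qquad(1\le j\le\ell).$$

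By induction, $|s_j|\le2^j-1$ and $x_j^++x_j^-\ge1$. For each clause, require the sum of its literal variables to be at least $1/2$. The point $x_j^\pm=2^{j-2}$ is feasible, so $D\neq\emptyset$.

The affine function $q=\sum_j(4^{j-1}+2^js_{j-1})$ satisfies $0\le q\le4^\ell$ and

$$q-s_\ell^2=4\sum_jx_j^+x_j^-.$$

With $\theta=s_\ell/2^{\ell+2}$ and $\bar q=q/4^{\ell+2}$, let $G$ be the sum over the groups of

$$\frac{\bar q-\theta^2}{1+\theta}=\frac{\bar q-1}{1+\theta}+1-\theta.$$

Collecting the affine terms writes $G$ as a sum of $p$ ratios. The coupling width is at most $w$. Since $|\theta|\le1/4$, we have $\kappa\le2$ and $\Delta\le2p$.

A satisfying assignment gives $G=0$: set the variable of each false literal to zero. Suppose instead that the formula is unsatisfiable. At any feasible point, declare the larger literal of each pair true. Some clause fails, so some false literal has value at least $1/(2k)$, while its partner has value at least $1/2$. Hence $G\ge\frac45\cdot4^{-\ell-2}/k$.

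Accuracy $\varepsilon=4^{-\ell-3}/k$ therefore decides satisfiability. The assumed algorithm would do this in time $2^{(1-2\delta/(p-1))\nu}\nu^{O(1)}$ for every fixed $k$, contradicting SETH. ⋄

**Theorem 7.** It is NP-hard to find a $\frac14$-optimal solution of (FP), even when the coupling width is $1$ and $\Delta\le p$. Thus, unless P = NP, $\kappa$ cannot be dropped from Theorem 5 or replaced by a power of $\log\kappa$.

**Proof.** Take a Subset Sum instance with positive integers $m_1,\dots,m_\nu$ and an integer target $0<m<\sum_jm_j$. Put $\theta=1/(2\sum_jm_j)$ and $\eta=\theta/3$. Minimize

$$\sum_{j=1}^\nu\Big(\frac{x_j}{x_j+\eta}+\frac{1-x_j}{1-x_j+\eta}\Big)\qquad\text{over } x\in[0,1]^\nu \text{ with } \sum_jm_jx_j=m.$$

Each bracket is concave, equals $1/(1+\eta)$ at $0$ and $1$, and is at least $3/2$ on $[\theta,1-\theta]$.

If a suitable subset exists, the optimum is $\nu/(1+\eta)$. Otherwise every feasible point has a coordinate in $[\theta,1-\theta]$, since rounding would produce a subset. The optimum is then larger by at least $1/2$.

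Choose a tree in which the two ratios of each $x_j$ are siblings. Every $I_t$ is a singleton or a union of such pairs. Only one equation links different pairs, so $\rho(I_t)\le1$. Finally, $\log\kappa$ is polynomial in the input length. ⋄

## 5. Application to investment models

Consider an investment model, such as the education model of [1, Section 5], in which $p$ units each have their own variables, their own linear constraints and one cost-to-output ratio with a positive denominator. The units may be of any size.

**Corollary 1.** The coupling width is at most $k\ge1$ in each of the following cases.

- (i) The units share $k_1$ additional variables and are linked by $k_2$ additional constraints, where $k_1+k_2\le k$.
- (ii) The units are consecutive periods, every linking constraint involves two consecutive periods, and there are at most $k$ such constraints for each consecutive pair.

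For fixed $k$, an $\varepsilon$-optimal plan is then computable in time $N^{3(k+1)/2}\mathcal L^{O(1)}$.

**Proof.** In case (i), let $X$ contain the items belonging to any set of units. The space $V(X)$ involves only the variables of those units and the shared variables. The space $V(E\setminus X)$ is spanned by forms in the remaining and shared variables, together with $k_2$ further forms. Hence $\lambda(X)\le k_1+k_2$, and every tree has width at most $k$.

In case (ii), use the tree whose internal nodes correspond to initial segments of periods. Let $X$ contain the items that involve only periods of the segment. The same count gives $\lambda(X)\le k$.

Now apply Theorem 5, noting that $\log N$ is polynomial in $\mathcal L$. ⋄

For example, with a single common budget constraint the exponent is $3$ for any number of units, whereas the exponent in [1] is $p$.

## 6. Conclusions

For fixed coupling width $w$, with $\kappa$ and $\Delta$ bounded and polynomial factors in the input length allowed, the best accuracy exponent for (FP) is at most $(3w+3)/2$. Under SETH it is at least $(3w-1)/2$. The number of ratios affects the running time only polynomially.

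The remaining gap of $2$ in the exponent and the best power of $\kappa$ are open. The constants in Section 3.1 grow quickly with $w$, and the algorithm has not been tested numerically.
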